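# Linearized Attention Collapses the Degree Staircase of Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether attention changes what a kernel model can learn is basic to any kernel account of it. Minoza, Medina and Ibañez argue that the parameter-free layer $XX^TX$ lowers bias on targets aligned with the data, but leave the size of the gain open. This paper gives matching upper and lower bounds on the sample exponent of their architecture, at infinite width and under spiked covariates.

Suppose that a fraction $\rho$ of the input energy lies in the subspace on which the target depends, and that the rest is spread over $d$ dimensions. Without attention, kernel ridge regression needs $\rho^{-\ell}$ samples to learn degree $\ell$. With one attention layer over the training and test inputs, the threshold is $\max\{\rho^{-3\ell/(2\ell+1)},(d^2\rho^3)^{-\ell}\}$ for every degree present in the kernel. When $d\ge\rho^{-3/2}$, all these thresholds lie below $\rho^{-3/2}$, and the exponent $3/2$ is optimal.

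If attention is instead frozen to the training set, as in the original experiments, and $d\ge\rho^{-2}$, the thresholds of degree two and higher become peaks. At each peak the test risk is proportional to the sample size, even with noiseless labels and a fixed ridge. Kernel leave-one-out formulas do not detect the failure.

## 1 Introduction

Kernel ridge regression (KRR) in high dimension learns one polynomial degree at a time. Each further degree multiplies the required sample size by an effective dimension [3, 4]. This *degree staircase* is a standard explanation for the weakness of the Neural Tangent Kernel (NTK) regime [2].

Minoza, Medina and Ibañez [1] study a kernel that depends on the data. Their MLP-Attn architecture applies $X\mapsto XX^TX$ to the whole dataset, normalizes the rows, and passes them to a two-layer ReLU network. The attention layer replaces the Gram matrix $G$ by $G^3$.

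One of their three stated contributions is that this reduces bias on aligned targets. The supporting proposition compares $G^3$ with the entrywise cube of $G$ on the training set, under an eigenvalue-dominance hypothesis. It gives no rate, and generalization bounds are listed as an open problem.

**Central question.** *How many samples can linearized attention save on an aligned target, and does the saving survive at test time?*

The saving can exceed every polynomial factor. It also depends on whether the test input attends to itself.

### 1.1 Contributions

- *Sharp bias reduction:* When the test input joins the attention context, the sample exponent is determined for every admissible degree, every depth and every polynomial scaling of the dimension above $1/\rho$ (Theorem 4.3). Some targets become learnable from $\rho^{-3/2}$ samples although no polynomial number suffices without attention (Corollary 4.4).
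- *Divergence under a frozen context:* Under the inference rule of [1], the predictor multiplies the target by an explicit gain (Theorem 4.5). Its risk can reach order $n$, the largest order possible at a fixed ridge. Between $\rho^{-1}$ and $\rho^{-3/2}$ samples, no choice of ridge learns a general quadratic (Corollary 4.6).
- *Influence failure at infinite width:* The kernel leave-one-out formula can report vanishing self-influence while the value obtained by retraining diverges (Corollary 4.7).

## 2 Related Work

**Kernel Regression in High Dimension.** Ghorbani et al. establish the staircase for isotropic inputs [3] and for the spiked covariates model [4]. Their model is used here with a fixed signal dimension. Wortsman and Loureiro [5] treat power-law covariances. In these works the kernel is fixed before the data are drawn. The attention-free case of Theorem 4.3 is a version of their results and is included as a baseline.

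**Feature Learning on Spiked Data.** Ba et al. [6] and Mousavi-Hosseini et al. [7] show that trained first layers exploit a spike better than KRR does. For Gaussian single-index models with $n\asymp d$ and spike size $d^\beta$, the KRR threshold for degree $\ell$ is $\beta=1-1/\ell$ [6]. In the present model, one attention layer lowers this threshold to $(1-1/\ell)/3$, with no trained features.

**Attention as Preprocessing.** Attention between data points is used by Kossen et al. [8]. Keriven [9] shows that finitely many rounds of graph smoothing can help regression by shrinking non-principal directions. Yang and Li [10] obtain sharp nonparametric rates from channel attention, through spectral powers of a kernel operator. Here the sample covariance acts on the inputs before the nonlinearity.

**Training and Test Mismatch.** Principal component scores of training and test points are known to have different scales in high dimension [11, 12]. Theorem 4.5 concerns a related effect with the opposite sign: after row normalization, the test signal is the larger one.

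**Proof Techniques.** The upper bound uses the leave-one-out argument of Zhang [13] and of Mourtada and Rosasco [14]. Taylor expansion of inner-product kernels is standard [15]. The additional difficulty here is that every feature depends on every sample.

## 3 Methodology

**Motivation.** To isolate bias, the labels are noiseless and the target depends only on the leading eigenspace of the input covariance. The network is replaced by its infinite-width kernel.

### 3.1 Linearized Attention Architecture

Let $x_1,\dots,x_n$ be the training inputs and $x_0$ the test input.

**Definition 3.1 (Context and Features).** The *joint* context is $\{x_0,\dots,x_n\}$, and the *frozen* context is $\{x_1,\dots,x_n\}$. Let $S=\sum x_ix_i^T$, summed over the context. The features at depth $k\ge0$ are
$$z_i=\frac{S^kx_i}{\|S^kx_i\|},\qquad i=0,\dots,n.$$

Depth $0$ is the 2L-ReLU baseline of [1], and depth $1$ is MLP-Attn. The experiments of [1] use the frozen context. Before normalization, the Gram matrix of the context at depth $k$ is $G^{2k+1}$. Iterating $X\mapsto XX^TX$ a total of $j$ times corresponds to $k=(3^j-1)/2$.

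The NTK of the ReLU layer [1] is $h(z^Tz')$, where
$$h(u)=\frac{u(\pi-\arccos u)}{2\pi}=\frac u4+\frac{u\arcsin u}{2\pi}=\sum_{j\ge1}b_ju^j .$$
The coefficients are nonnegative and sum to $1/2$. They are positive exactly for $j\in\{1,2,4,6,\dots\}$, and these degrees are called *admissible*.

With $K=[h(z_i^Tz_j)]_{i,j=1}^n$ and $h_0=[h(z_i^Tz_0)]_{i=1}^n$, the prediction is
$$\hat y=h_0^T(K+\lambda I)^{-1}y .$$
As in [1], the ridge $\lambda>0$ is fixed, unless stated otherwise.

### 3.2 Aligned Targets

**Definition 3.2 (Spiked Covariates).** Fix $q\ge2$. The inputs and labels are
$$x_i=(\sqrt\rho\,\zeta_i,\ \xi_i),\qquad y_i=g(\zeta_i),$$
where all $\zeta_i$ and $\xi_i$ are independent and uniform on the unit spheres of $\mathbb R^q$ and $\mathbb R^d$. The limit is $\rho\to0$, with
$$n=\lceil\rho^{-s}\rceil,\qquad d=\lceil\rho^{-t}\rceil,\qquad s>0,\quad t>1\ \text{ fixed}.$$

The condition $t>1$ makes the signal directions the leading covariance directions. Rotating the inputs or rescaling them to unit norm leaves $\hat y$ unchanged, so the predictor has no knowledge of the signal subspace.

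The risk is $R(g)=\mathbb E(\hat y-g(\zeta_0))^2$. It is a bounded quadratic form in $g\in L^2$ and is invariant under $O(q)$. By Schur's lemma,
$$R(g)=\sum_\ell R_\ell\,\|g_\ell\|_{L^2}^2, \tag{1}$$
where $g_\ell$ is the component of $g$ in the spherical harmonics of degree $\ell$. It therefore suffices to take $g=Y$, a fixed harmonic of degree $\ell$ with $\mathbb EY^2=1$. The risks under the two contexts are written $R^{\rm jt}_\ell$ and $R^{\rm fr}_\ell$. The zero predictor has risk $1$.

Four scales recur:
$$\theta=1+\frac{\rho n}q,\qquad \omega=1+\frac nd,\qquad p=\min\Big\{1,\ \rho\Big(\frac\theta\omega\Big)^{2k}\Big\},\qquad \delta=\frac1{\sqrt n}+\frac{\sqrt{n/d}}\theta .$$
The first two are the sizes of the spike and bulk eigenvalues of $G$. The third will be the share of signal in a context feature. The error scale $\delta$ is polynomially small in $n$, and $\delta=O(n^{-1/2})$ when $t\ge2$.

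*With high probability* (w.h.p.) means with probability $1-O(n^{-A})$ for every $A$. The symbols $\lesssim$ and $\tilde O$ hide a fixed power of $\log n$, while $\asymp$ hides only constants.

## 4 Theoretical Analysis

The argument follows the signal share through the architecture:
$$\rho\ \xrightarrow{\text{Lemma 4.1}}\ p\ \xrightarrow{\text{Lemma 4.2, Theorem 4.3}}\ \text{degree }\ell\text{ is learned iff }np^\ell\to\infty .$$
Under the frozen context, the test feature has signal share close to $1$ instead of $p$. This mismatch gives Theorem 4.5.

**Lemma 4.1 (Signal Share).** *W.h.p. there are scalars $\bar r$ and $\bar p\asymp p$ such that, for every $x_i$ in the context,*
$$\|S^kx_i\|=\bar r\,(1+\tilde O(\delta)),\qquad (z_i)_{1:q}=\sqrt{\bar p}\,\big(\zeta_i+\tilde O(\delta)\big).$$
*Here $\bar r^2=\gamma+\rho\sum_{a=0}^{2k}\theta^a$ and $\bar p=\rho\theta^{2k}/\bar r^2$, where $\gamma\asymp\omega^{2k}$. If $s<t$, then $\gamma=1+o(1)$.*

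*Proof.* The signal coordinates form approximate eigenvectors of $G$, with errors controlled row by row. See Appendix A.2.

**Lemma 4.2 (Kernel–Target Correlation).** *Under the joint context, if $p\to0$, then*
$$\big|\mathbb E\,[Y(\zeta_0)Y(\zeta_1)h(z_0^Tz_1)]\big|\le Cp^\ell .$$

*Proof.* The kernel entry, including its dependence through $S$, extends holomorphically in $\zeta_0$ and $\zeta_1$ to radius $c/\sqrt p$. See Appendix A.3.

Define
$$s_\ell=\max\Big\{\frac{(2k+1)\ell}{2k\ell+1},\ \ \ell\big(1-2k(t-1)\big)\Big\},\qquad s_*=1+\frac1{2k}\quad(k\ge1).$$

**Theorem 4.3 (Sharp Sample Exponent).** *Let $k\ge0$ and let $\ell$ be admissible.*

*(a) If $s>s_\ell$, then $R_\ell^{\rm jt}\to0$.*

*(b) If $s\le s_\ell$, then $\liminf R_\ell^{\rm jt}>0$. This holds for every kernel with nonnegative Taylor coefficients summing to $1/2$, and for every ridge sequence bounded away from zero.*

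*(c) If $s<\min\{s_\ell,t\}$, then $R_\ell^{\rm jt}\to1$.*

*Proof.* The joint features are exchangeable, so the risk is a leave-one-out error. Lemma 4.1 supplies an approximate interpolant of squared norm $O(p^{-\ell})$. Lemma 4.2 bounds the kernel energy of the labels. See Appendix A.4.

**Table 1.** The exponent $s_\ell$. Degree $\ell$ is learned from $\rho^{-s}$ samples exactly when $s>s_\ell$.

| Model | $\ell=1$ | $\ell=2$ | $\ell=4$ | $\ell=6$ | $\ell\to\infty$ |
|---|---|---|---|---|---|
| 2L-ReLU | 1 | 2 | 4 | 6 | $\infty$ |
| $k=1$, $t=5/4$ | 1 | 6/5 | 2 | 3 | $\infty$ |
| $k=1$, $t\ge3/2$ | 1 | 6/5 | 4/3 | 18/13 | 3/2 |
| $k=2$, $t\ge5/4$ | 1 | 10/9 | 20/17 | 6/5 | 5/4 |

**Corollary 4.4 (Collapse of the Staircase).** *Let $g\in L^2$ have infinitely many nonzero components, all of admissible degree. An example is $|e_1^T\zeta|-\mathbb E|e_1^T\zeta|$.*

*(a) If $k\ge1$ and $t\ge s_*$, then $R^{\rm jt}(g)\to0$ if and only if $s\ge s_*$.*

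*(b) If $k=0$, or if $k\ge1$ and $t<s_*$, then $\liminf R^{\rm jt}(g)>0$ for every $s$.*

*Proof.* In case (a), $s_\ell$ increases strictly to $s_*$. In case (b), $s_\ell\to\infty$. Apply Theorem 4.3 to each term of (1). Dominated convergence is valid because $R^{\rm jt}_\ell\le(1+1/(2\lambda))^2$ by (5) below. ∎

**Theorem 4.5 (Frozen Context).** *Let $k\ge1$ and $t\ge2$, and let $\ell$ be admissible.*

*(a) If $s>s_*$, then $R^{\rm fr}_\ell\to0$.*

*(b) If $\max\{1,s_{\ell-1}\}<s<s_*$, then w.h.p., uniformly over $\lambda>0$,*
$$\hat y=\Gamma_\ell\,\big(Y(\zeta_0)+o(1)\big),\qquad \Gamma_\ell=\frac{c_\ell\,n\,p^{\ell/2}}{\lambda+\frac12+c_\ell\,n\,p^{\ell}},$$
*where $c_\ell=b_\ell\,\ell!\big/\big(q(q+2)\cdots(q+2\ell-2)\big)$.*

*Proof.* The labels form an approximate eigenvector of $K$. The resulting polynomial is fitted at signal amplitude $\sqrt p$ and evaluated at amplitude $1$. See Appendix A.5.

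**Corollary 4.6 (Risk Peaks).** *Let $k\ge1$, $t\ge2$ and $1<s<s_*$.*

*(a) If $\ell$ is admissible and $s\ge s_\ell$, then $R_\ell^{\rm fr}\asymp p^{-\ell}\to\infty$. At $s=s_\ell$, the risk is of order $n$.*

*(b) For every ridge sequence $\lambda(\rho)>0$, $\liminf\,(R^{\rm fr}_1+R^{\rm fr}_2)\ge1$.*

*Proof.* (a) Here $np^\ell\ge c$, so $\Gamma_\ell\asymp p^{-\ell/2}$. At $s=s_\ell$ one has $np^\ell\asymp1$. The exceptional event is negligible because $\hat y^2=O(n)$ always (Appendix A.1).

(b) Since $s_0=0$ and $s_1=1$, Theorem 4.5(b) applies to both degrees. It gives
$$\sqrt{R_\ell^{\rm fr}}\ge|\Gamma_\ell-1|-o(1+\Gamma_\ell).$$
This proves the claim when either gain is at least $2$. Otherwise, $\Gamma_2<2$ and $p\to0$ force $\lambda+\frac12\ge c_2np/3$. Then $\Gamma_2\le C\sqrt p\,\Gamma_1=o(1)$, so $R_2^{\rm fr}\ge1-o(1)$. ∎

Influence is defined in [1] as half the change in squared error caused by removing a training point. Take $x_0,\dots,x_n$ as the training set, and consider the influence of $x_0$ on its own prediction. Let $I^{\rm ker}$ be the value of the kernel leave-one-out formula, which holds the features fixed. Let $I^{\rm ret}$ be the value obtained by retraining the frozen-context model on $x_1,\dots,x_n$.

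**Corollary 4.7 (Influence Failure in the Kernel Regime).** *Let $k\ge1$ and $t\ge2$, let $\ell$ be admissible, and let $s_\ell<s<s_*$. Then*
$$\mathbb E|I^{\rm ker}|\to0,\qquad \mathbb E\,I^{\rm ret}\asymp p^{-\ell}\to\infty .$$

*Proof.* With the features held fixed, the leave-one-out prediction is the joint-context prediction. After retraining, it is the frozen-context prediction. Hence $\mathbb E(I^{\rm ret}-I^{\rm ker})=(R_\ell^{\rm fr}-R_\ell^{\rm jt})/2$.

A leave-one-out residual is at least as large in modulus as the fitted residual (Appendix A.4). Therefore $I^{\rm ker}\ge0$ and $\mathbb EI^{\rm ker}\le R_\ell^{\rm jt}/2$. Apply Theorem 4.3(a) and Corollary 4.6(a). ∎

## 5 Discussion

**What cubic conditioning buys.** For $s<t$, the condition number of $G$ is $\kappa=(1+o(1))\theta$. One attention layer multiplies the signal share by $\kappa^2$, until it saturates at $\kappa^3\asymp n$. This is the source of the exponent $3/2$. In [1] the benefit of attention is associated with failure to converge to the NTK. Theorem 4.3 shows that a superpolynomial benefit is already present in the NTK limit.

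**Why the frozen context fails.** For a context point, $Sx_i$ contains the self-attention term $\|x_i\|^2x_i$. For $t\ge2$ and $1<s<3/2$, this term dominates the norm. A test point outside the context has no such term, so normalization magnifies its signal by $p^{-1/2}$. Cross-validation computed from the kernel matrix keeps the self-attention term of the held-out point. It therefore estimates the joint risk even when the frozen model is deployed.

## 6 Limitations

**Model and estimator.** The results concern KRR with a fixed signal dimension, an isotropic background and noiseless labels. The lower bounds are not information-theoretic, and other estimators may need fewer samples. Softmax attention and finite-width training are not treated.

**Range of parameters.** Theorem 4.3 covers all $s>0$ and $t>1$, whereas the frozen-context results require $s>1$ and $t\ge2$. All statements are asymptotic, and no experiments are reported.

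## 7 Conclusion

Under spiked covariates, the bias reduction proposed in [1] has an exact sample exponent. In sufficiently high dimension, one attention layer replaces the exponent $\ell$ by $3\ell/(2\ell+1)$, and no smaller exponent suffices. This holds when the test input belongs to the context. With a frozen context, the same sample sizes produce diverging risk, which kernel leave-one-out formulas miss.

# Supplementary Material

**Notation:** The matrices $X$, $Z$ and $\Xi$ have rows $x_i$, $\zeta_i$ and $\xi_i$, indexed by the context. Write
$$B=\Xi^T\Xi,\qquad W=\Xi\Xi^T=I+E,\qquad G=XX^T=W+\rho ZZ^T,\qquad r_i=\|S^kx_i\| .$$
Then $XS^k=G^kX$, and $r_i^2=[G^{2k+1}]_{ii}$ for context points. Constants $c,C>0$ may depend on the fixed parameters and may change from line to line. For small $\rho$, $\omega\le\theta$.

## A Theoretical Proofs and Derivations

### A.1 Standard Facts

The following hold w.h.p.

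**(F1)** $\|Z^TZ-(n/q)I\|\lesssim\sqrt n$, by Hoeffding's inequality.

**(F2)** $\|B-(n/d)I\|\le C\sqrt\omega$, and hence $\|W\|\le C\omega$. If $s<t$, then also $\|E\|\le C\sqrt{n/d}$. These are the singular value bounds for independent sub-Gaussian rows and columns [16, Theorems 5.39 and 5.58]. Consequently $\|G\|\le C\theta$, and all but $q$ eigenvalues of $G$ are at most $C\omega$.

**(F3)** If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and independent of a vector $v$ and a symmetric matrix $A$, then
$$|v^T\xi|\lesssim\frac{\|v\|}{\sqrt d},\qquad \Big|\xi^TA\xi-\frac{\operatorname{tr}A}d\Big|\lesssim\frac{\|A\|}{\sqrt d}.$$
This is Lévy's concentration inequality. If $A\succeq0$, applying the first bound to each eigenvector gives $\xi^TA\xi\lesssim\operatorname{tr}A/d$.

For $\|u\|\le1$, let $\Phi(u)=\bigoplus_{j\ge1}\sqrt{b_j}\,u^{\otimes j}$, so that $\langle\Phi(u),\Phi(v)\rangle=h(u^Tv)$. The map $\Phi$ is Lipschitz on the ball of radius $1/2$. For unit vectors,
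$$\|\Phi(z)-\Phi(z')\|^2=1-2h(z^Tz')\le C\|z-z'\|. \tag{2}$$

Write $f(z)=\langle f,\Phi(z)\rangle$. Then $\hat y=\hat f(z_0)$, where $\hat f$ minimizes $\sum_i(f(z_i)-y_i)^2+\lambda\|f\|^2$. Comparison with $f=0$ gives $\hat y^2\le\|y\|^2/(2\lambda)=O(n)$. At fixed $\lambda$, the complement of a high-probability event therefore contributes $o(1)$ to the risk.

### A.2 Proof of Signal Share (Lemma 4.1)

*Signal coordinates.* The matrix $E$ has zero diagonal. By (F3), its rows have norm $\lesssim\sqrt{n/d}\le\delta\theta$. Since $\|E\|\le C\theta$, the rows of $E^a$ have norm $\lesssim\delta\theta^a$ for each fixed $a\ge1$. The rows of $Z$ are centered, bounded and independent of $E$, so Hoeffding's inequality gives
$$\max_i\|[E^aZ]_i\|\lesssim\delta\theta^a,\qquad\text{and hence}\qquad \|\rho Z^TE^aZ\|\lesssim\delta\theta^{a+1}. \tag{3}$$

By (F1), $GZ=\theta Z+EZ+ZM$ with $\|M\|\lesssim\delta\theta$. For $a\ge1$,
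$$GE^aZ=E^aZ+E^{a+1}Z+Z(\rho Z^TE^aZ).$$
Induction on $j$ now gives
$$G^jZ=\theta^jZ+\sum_{a=0}^jE^aZM_{j,a},\qquad \|M_{j,0}\|\lesssim\delta\theta^j,\qquad \|M_{j,a}\|\lesssim\theta^{j-a}\quad(a\ge1).$$
Together with (3), this yields
$$[G^jZ]_i=\theta^j\big(\zeta_i+\tilde O(\delta)\big),\qquad [W^jZ]_i=\zeta_i+\tilde O(\delta\theta^j). \tag{4}$$
The first $q$ coordinates of $S^kx_i$ are $\sqrt\rho\,[G^kZ]_i=\sqrt\rho\,\theta^k(\zeta_i+\tilde O(\delta))$.

*Norms.* The telescoping identity
$$G^{2k+1}-W^{2k+1}=\rho\sum_{a=0}^{2k}G^aZZ^TW^{2k-a}$$
and (4) give
$$r_i^2=\xi_i^TB^{2k}\xi_i+\rho\sum_{a=0}^{2k}\theta^a+\tilde O(\delta\rho\theta^{2k}).$$
It remains to show that the first term is nearly independent of $i$.

Put $B_i=B-\xi_i\xi_i^T$. Expanding $(B_i+\xi_i\xi_i^T)^{2k}$ expresses $\xi_i^T(B/\omega)^{2k}\xi_i$ as a fixed polynomial in $1/\omega$ and the bounded quantities $\xi_i^T(B_i/\omega)^j\xi_i$, for $j\le2k$.

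By (F2), $(B_i/\omega)^j$ is within $C\omega^{-1/2}$ of a multiple of the identity. It is also independent of $\xi_i$. Moreover, $0\le\operatorname{tr}B^j-\operatorname{tr}B_i^j\le j\|B\|^{j-1}$. Since $\omega d\ge n$, (F3) gives
$$\xi_i^T(B_i/\omega)^j\xi_i=d^{-1}\operatorname{tr}(B/\omega)^j+\tilde O(n^{-1/2}).$$
The main term does not depend on $i$. With $\gamma=\xi_1^TB^{2k}\xi_1$, it follows that
$$\xi_i^TB^{2k}\xi_i=\gamma+\tilde O(\omega^{2k}n^{-1/2}).$$

Finally, $\gamma\le C\omega^{2k}$ by (F2). By (F3), $\xi_1^TB\xi_1=1+\xi_1^TB_1\xi_1\ge\omega/2$, so Jensen's inequality gives $\gamma\ge(\omega/2)^{2k}$. If $s<t$, then $\gamma=[W^{2k+1}]_{11}=1+o(1)$. Dividing the signal coordinates by $r_i$ completes the proof. ∎

### A.3 Proof of Kernel–Target Correlation (Lemma 4.2)

Since $p\to0$, one has $p=\rho(\theta/\omega)^{2k}$. Let
$$T=\omega^{-1}\sum_{i=2}^nx_ix_i^T,\qquad \bar\xi_a=(0,\xi_a)\quad(a=0,1).$$

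*A good event.* By (F2), the top $q$ eigenvalues of $T$ are at most $C\theta/\omega$, and the others are at most $C$. For $j\le2k$, (F3) shows that the top eigenvectors contribute $\lesssim(\theta/\omega)^{2k}/d=p/(\rho d)$ to $\bar\xi_a^TT^j\bar\xi_b$. This is polynomially small because $t>1$. Using (F3) again, w.h.p., for all $0\le j\le2k$,
$$\bar\xi_a^TT^j\bar\xi_a\le C,\qquad \bar\xi_0^TT^j\bar\xi_1=o(1),\qquad \omega^{-1}+\bar\xi_a^TT\bar\xi_a\ge\tfrac12 .$$
This event does not involve $\zeta_0$ or $\zeta_1$, and its complement contributes $o(p^\ell)$ to the expectation. Fix $T,\xi_0,\xi_1$ in the event.

*Holomorphic extension.* Allow $\zeta_0,\zeta_1\in\mathbb C^q$, with transposes taken without conjugation. For $a,b\in\{0,1\}$, put
$$m^{(j)}_{ab}=x_a^TT^jx_b,\qquad Q_{ab}=x_a^T\Big(T+\frac{x_0x_0^T+x_1x_1^T}\omega\Big)^{2k}x_b .$$
Each $Q_{ab}$ is a fixed polynomial in $1/\omega$ and the quantities $m^{(j)}$, for $j\le2k$. Every monomial of $Q_{01}$ contains a factor $m_{01}^{(j)}$.

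At $\zeta_0=\zeta_1=0$, all the $m^{(j)}_{ab}$ are bounded and $Q_{01}=o(1)$. At the same point, Jensen's inequality gives $Q_{aa}\ge4^{-k}$.

Now let $\|\zeta_a\|\le\varepsilon/\sqrt p$ with $\varepsilon\le1$. Then
$$\|T^{j/2}(\sqrt\rho\,\zeta_a,0)\|\le C(\theta/\omega)^k\sqrt\rho\,\|\zeta_a\|\le C\varepsilon .$$
By Cauchy–Schwarz, each $m_{ab}^{(j)}$ is within $C\varepsilon$ of its value at the origin, and so is each $Q_{ab}$. For a sufficiently small constant $\varepsilon$,
$$\operatorname{Re}Q_{aa}\ge4^{-k}/2,\qquad |Q_{01}|\le4^{-k}/4 .$$
Thus
$$F(\zeta_0,\zeta_1)=h\Big(\frac{Q_{01}}{\sqrt{Q_{00}}\sqrt{Q_{11}}}\Big)$$
is holomorphic and bounded by $1/2$ on this product of balls. At real unit vectors it equals $h(z_0^Tz_1)$.

*Cauchy estimates.* The Taylor component of $F$ of bidegree $(a,b)$ is at most $(\sqrt p/\varepsilon)^{a+b}$ in modulus on the unit spheres. The harmonic $Y$ is orthogonal to all polynomials of degree below $\ell$. Only components with $a,b\ge\ell$ survive integration against $Y(\zeta_0)Y(\zeta_1)$, and their sum is $O(p^\ell)$. ∎

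The proof uses only that the Taylor coefficients of $h$ are nonnegative and sum to $1/2$.

### A.4 Proof of the Sharp Sample Exponent (Theorem 4.3)

From the definitions,
$$p\asymp\rho^{\max\{0,\ 1-2k(\min\{s,t\}-1)_+\}} .$$
Hence $np^\ell$ tends to infinity if $s>s_\ell$, is of order one if $s=s_\ell$, and tends to zero if $s<s_\ell$.

In this proof, $K$ and $y$ are indexed by all $N=n+1$ points, and $H=(K+\lambda I)^{-1}$. The fitted residual at point $i$ is $\lambda[Hy]_i$. By block inversion, the leave-one-out residual is $[Hy]_i/H_{ii}$. Since $S$ is symmetric in the $N$ points, exchangeability gives
$$R^{\rm jt}_\ell=\frac1N\,\mathbb E\sum_i\frac{[Hy]_i^2}{H_{ii}^2},\qquad\text{where}\qquad \frac1{\lambda+1/2}\le H_{ii}\le\frac1\lambda . \tag{5}$$

**(a)** Extend $Y$ to a homogeneous polynomial of degree $\ell$, and put
$$f_*(z)=Y\big(z_{1:q}/\sqrt{\bar p}\big).$$
Since $b_\ell>0$, this is a linear functional of the $\ell$-th block of $\Phi(z)$. Lemma 4.1 gives
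$$\|f_*\|^2\le Cp^{-\ell},\qquad \max_i|f_*(z_i)-y_i|\lesssim\delta . \tag{6}$$
The fitted squared error is at most the regularized objective at $f_*$. Therefore
$$\lambda^2\|Hy\|^2\le\tilde O(N\delta^2)+C\lambda p^{-\ell}=o(N),$$
and (5) gives $R_\ell^{\rm jt}\to0$.

**(b)** Here $np^\ell=O(1)$, so $p\to0$. By Lemma 4.2,
$$\mathbb E\,y^TKy\le N/2+CN^2p^\ell\le CN. \tag{7}$$
By Markov's inequality and the law of large numbers, with probability at least $1/2$ both $y^TKy\le CN$ and $N/2\le\|y\|^2\le2N$ hold. Cauchy–Schwarz gives
$$\|y\|^4\le(y^THy)\,y^T(K+\lambda I)y\le\|y\|\,\|Hy\|\,y^T(K+\lambda I)y .$$
On that event, $\|Hy\|^2\ge cN/(1+\lambda)^2$. By (5),
$$R_\ell^{\rm jt}\ge c\lambda^2/(1+\lambda)^2,$$
with $c$ independent of $\lambda$ and of the kernel.

**(c)** Now $s<t$ and $p\to0$. W.h.p., $G\succeq W\succeq(1-o(1))I$, and $r_i=1+o(1)$ by Lemma 4.1. Thus $[z_i^Tz_j]\succeq(1-o(1))I$. By the Schur product theorem, every entrywise power of this matrix obeys the same lower bound. Hence, for some deterministic $\eta\to0$, w.h.p.
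$$L:=K-(\tfrac12-\eta)I\succeq0 .$$

Put $\lambda'=\lambda+\frac12-\eta$. On this event,
$$\|y-\lambda'Hy\|^2=\|L(L+\lambda'I)^{-1}y\|^2\le y^TLy/\lambda' .$$
Since $np^\ell\to0$, the first inequality in (7) shows that the right side has expectation $o(N)$ on the event. Also $(\lambda+\frac12)^{-1}\le H_{ii}\le1/\lambda'$. Substitution in (5) gives $R^{\rm jt}_\ell=\mathbb E\|y\|^2/N+o(1)\to1$. ∎

### A.5 Proof for the Frozen Context (Theorem 4.5)

Throughout, $k\ge1$, $s>1$ and $t\ge2$. Thus $\delta=O(n^{-1/2})$, $d\rho^2\ge1$ and $\omega/\theta\le n^{-c}$. All estimates hold w.h.p.

**The test feature.** Write $S^kx_0=v+v'$, where
$$v=\rho X^TG^{k-1}Z\zeta_0,\qquad v'=X^TG^{k-1}\Xi\xi_0 .$$
By (4) and (F1), $\rho Z^TG^jZ=\theta^{j+1}(I+O(n^{-c}))$. Consequently,
$$\|v\|^2=\rho\theta^{2k}(1+O(n^{-c})),\qquad v_{1:q}=\sqrt\rho\,\theta^k(\zeta_0+O(n^{-c})).$$
By (F3), the eigenvalue bounds in (F2), and $\operatorname{tr}W=n$,
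$$\|v'\|^2\lesssim\frac{\operatorname{tr}(WG^{2k-1})}d\le C\,\frac{\omega\theta^{2k-1}+n\omega^{2k-1}}d\le C\rho\theta^{2k}\,\frac\omega\theta .$$
The last inequality uses $n/d\le n\rho^2\le q\rho\theta$. It follows that
$$r_0=(1+o(1))\sqrt\rho\,\theta^k,\qquad \|z_0-(\zeta_0,0)\|\le n^{-c}. \tag{8}$$

**Proof of (a).** Since $\min\{s,t\}>s_*$, Lemma 4.1 gives $\bar p=1-O(n^{-c})$. As the $z_i$ are unit vectors, $\|z_i-(\zeta_i,0)\|\le n^{-c}$ for all $i$.

The estimates (6) hold for the training points, now with $p=1$ and $\delta=O(n^{-1/2})$. Comparing the regularized objective at $\hat f$ and $f_*$ gives
$$\|\hat f\|\lesssim1,\qquad \sum_i(\hat f(z_i)-y_i)^2\lesssim1 .$$

A cap of radius $n^{-1/(2q)}$ around $\zeta_0$ has measure at least $cn^{-1/2+1/(2q)}$. By Chernoff's bound, it contains at least $\sqrt n$ of the $\zeta_i$. One of these points has residual $\lesssim n^{-1/4}$. For this point, $\|z_i-z_0\|\le n^{-c}$, so (2) gives
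$$\hat f(z_0)=\hat f(z_i)+o(1)=Y(\zeta_0)+o(1).$$
This proves (a).

**Proof of (b).** Here $1<s<s_*\le3/2$. Thus $\omega\to1$, the share $p=(1+o(1))\rho\theta^{2k}$ is polynomially small, $np\ge1$, and $n/d\le Cp/\theta$.

Two preliminary facts are needed. First, the Funk–Hecke formula gives, for unit $\zeta'$ and small $\tau>0$,
$$\mathbb E_\zeta\big[Y(\zeta)h(\tau\zeta^T\zeta')\big]=\nu(\tau)Y(\zeta'),\qquad \nu(\tau)=c_\ell\tau^\ell(1+O(\tau)). \tag{9}$$
Second, simultaneously for all $\tau\in(0,1]$,
$$\Big\|\sum_iy_i\Phi(\tau\zeta_i)-n\,\mathbb E_\zeta[Y(\zeta)\Phi(\tau\zeta)]\Big\|\lesssim\tau\sqrt n. \tag{10}$$
For $\tau=1$, this follows from the second moment and the bounded differences inequality. The general case follows by multiplying the $j$-th block by $\tau^j\le\tau$.

*Step 1: the training kernel.* Let $P$ project onto the top $q$ eigenvectors of $G$. By Weyl's inequality, (F1) and (F2), the top eigenvalues are $\theta(1+\tilde O(n^{-1/2}))$. The others are $1+O(\sqrt{n/d})$.

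By (4), $\|GZ-\theta Z\|_F\lesssim\theta$, and hence $\|(I-P)Z\|_F\lesssim1$. Therefore $\Psi=PZ(Z^TPZ)^{-1/2}$ satisfies
$$\Psi\Psi^T=P,\qquad \|\sqrt{n/q}\,\Psi-Z\|_F\lesssim1 .$$

Set $D=\operatorname{diag}(r_1,\dots,r_n)$ and
$$U=D^{-1}\big((G^{2k+1}-I)P\big)^{1/2}\Psi,\qquad \tilde p=\frac{q(\theta^{2k+1}-1)}{n\bar r^2}=(1+o(1))p .$$
Lemma 4.1 and the preceding estimates give
$$\|U-\sqrt{\tilde p}\,Z\|_F\lesssim\sqrt p. \tag{11}$$
In particular, the rows $u_i$ of $U$ have norm $\lesssim\sqrt p$.

For $i\ne j$, one has $z_i^Tz_j=u_i^Tu_j+\Delta_{ij}$, where
$$\Delta=D^{-1}(G^{2k+1}-I)(I-P)D^{-1},\qquad \|\Delta\|\le C\sqrt{n/d}\le C\sqrt p .$$
Taylor's formula gives
$$K_{ij}=h(u_i^Tu_j)+h'(u_i^Tu_j)\Delta_{ij}+O(\Delta_{ij}^2).$$
The matrix $[h'(u_i^Tu_j)]$ is positive semidefinite with bounded diagonal. Its entrywise product with $\Delta$ therefore has norm $O(\|\Delta\|)$. The remainder has absolute row sums $O(\|\Delta\|^2)$. On the diagonal, $K_{ii}=1/2$ and $h(\|u_i\|^2)\lesssim p$. With $K_U=[h(u_i^Tu_j)]$, it follows that
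$$\|K-K_U-\tfrac12I\|\lesssim\sqrt p. \tag{12}$$

*Step 2: the labels form an approximate eigenvector.* Let $\mu=\mathbb E_\zeta[Y(\zeta)\Phi(\sqrt{\tilde p}\,\zeta)]$. By (10), (11) and the Lipschitz property of $\Phi$,
$$\sum_jy_j\Phi(u_j)=n\mu+\phi,\qquad \|\phi\|\lesssim\sqrt{np}.$$

The function $\psi(u)=\langle\Phi(u),\mu\rangle$ equals
$$\sum_{j\ge\ell}b_j\,\tilde p^{\,j/2}\,\mathbb E_\zeta[Y(\zeta)(u^T\zeta)^j].$$
Its gradient is $\lesssim p^{\ell-1/2}$ when $\|u\|\lesssim\sqrt p$. By (9), $\psi(\sqrt{\tilde p}\,\zeta_i)=\nu(\tilde p)y_i$. Combining these facts with (11) and (12) gives
$$(K+\lambda I)y=\Lambda y+e+e',\qquad \Lambda=\lambda+\tfrac12+n\nu(\tilde p),$$
where $e_i=\langle\Phi(u_i),\phi\rangle$ and $\|e'\|\lesssim np^\ell+\sqrt{np}$.

Let $H=(K+\lambda I)^{-1}$. By (12), $K+\lambda I\succeq K_U+\frac14I$, so
$$e^THe\le\|\phi\|^2,\qquad e'^THe'\le4\|e'\|^2 .$$
The kernel matrix of $z_0,\dots,z_n$ is positive semidefinite, so $h_0^THh_0\le1/2$. Multiplying the identity for $(K+\lambda I)y$ by $h_0^TH$ and applying Cauchy–Schwarz gives, uniformly in $\lambda$,
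$$\Lambda\hat y=h_0^Ty+\tilde O\big(np^\ell+\sqrt{np}\big). \tag{13}$$

*Step 3: the test kernel.* The vector of inner products with the test feature is
$$(z_i^Tz_0)_{i=1}^n=r_0^{-1}D^{-1}G^{2k}(\rho Z\zeta_0+\Xi\xi_0).$$
Put $\tau=\rho\theta^{2k}/(\bar rr_0)$, which is $(1+o(1))\sqrt p$ by (8). The vector splits into three parts.

- By (4) and Lemma 4.1, the part containing $\zeta_0$ is $\tau Z\zeta_0$, up to an error of Euclidean norm $\lesssim\sqrt p$.
- By (F3), the part $r_0^{-1}D^{-1}G^{2k}P\,\Xi\xi_0$ has norm $\lesssim\theta^{2k}/\sqrt{pd}\le C\sqrt p$.
- The remaining part is $w=r_0^{-1}A\xi_0$, where $A=D^{-1}G^{2k}(I-P)\Xi$ has bounded norm and is independent of $\xi_0$. By (F3), both $\|w\|$ and $|y^Tw|$ are $\lesssim\sqrt{n/(dp)}\le C\theta^{-1/2}$.

Near zero, $h$ is Lipschitz and $h(a+b)=h(a)+b/4+O(|ab|+b^2)$. Apply this with $b=w_i$ and $|a|\lesssim\sqrt p$, and use $\|y\|=O(\sqrt n)$. Then
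$$h_0^Ty=\sum_iy_i\,h(\tau\zeta_i^T\zeta_0)+\tilde O(\sqrt{np})=n\nu(\tau)Y(\zeta_0)+\tilde O(\sqrt{np}).$$
The second equality follows from (9), after taking the inner product of the vector in (10) with $\Phi(\zeta_0)$.

*Step 4: conclusion.* Substitution in (13) gives
$$\Lambda\hat y=c_\ell\,np^{\ell/2}\Big(Y(\zeta_0)+o(1)+\tilde O\big(p^{\ell/2}+(np^{\ell-1})^{-1/2}\big)\Big).$$
Both terms inside $\tilde O$ are polynomially small, the first because $s<s_*$ and the second because $s>s_{\ell-1}$. Finally, $\Lambda=(1+o(1))(\lambda+\frac12+c_\ell np^\ell)$ uniformly in $\lambda$. This proves (b). ∎
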